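# Oracle-Equivalent Confidence Corridors for the Mean of Long-Memory Imaging Data: A Threshold at Memory Spread 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study simultaneous confidence corridors (SCCs) for the mean of a time series of noisy images with long memory. The images follow a functional moving average with finitely or infinitely many sources. Each source has a smooth loading and power-law memory, whose unknown parameter lies in a compact subset of $[0,1/2)$ and may vary over the domain. Let $D$ bound the difference between memory parameters present at the same location. For $D<1/4$, under four moments, a nondegeneracy condition and sufficiently dense pixels, we construct a bivariate spline SCC that reproduces the oracle corridor, which uses error-free images and the true covariance of their mean. With suitable tuning, the coverage error and the relative distance to the oracle corridor are polynomially small, uniformly over the model class. The method uses $D$ and an upper bound on the memory parameters. It does not estimate the individual sources, and no limit distribution has to exist. For $D>1/4$, in a class that also contains independent images, any corridor whose width is uniformly within a constant factor of the oracle width has worst-case coverage tending to zero. The case $D=1/4$ is left open.

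*Key words and phrases:* Bivariate splines, Covariance extrapolation, Imaging data, Long memory, Oracle efficiency, Simultaneous confidence corridor.

## 1. Introduction

Remote sensing and related technologies record the same region many times, producing long sequences of images on domains with irregular boundaries and holes. Such sequences can be very persistent, and the persistence need not be the same everywhere. Surface temperature, for example, shows power-law correlations whose exponent changes with location (Fraedrich and Blender (2003)). A confidence statement about the mean image should reflect this.

Suppose that $n$ images $\eta_t=m+\xi_t$ on a planar domain $\Omega$ are observed at $N$ pixels,
$$Y_{ti}=\eta_t(x_i)+\sigma(x_i)\varepsilon_{ti},\qquad 1\le t\le n,\quad 1\le i\le N. \tag{1.1}$$
Wang et al. (2020) constructed bivariate spline SCCs for $m$ from independent images. Hu and Li (2024), following Li and Yang (2023), let $\xi_t$ be a functional moving average with coefficients of order $j^{\rho_a}$, $\rho_a<-1$. They proved that the spline estimator is asymptotically equivalent to $\overline m=n^{-1}\sum_t\eta_t$, and obtained an asymptotically correct SCC.

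Other work treats more general designs and dependence. Cai and Yuan (2011) and Berger, Hermann and Holzmann (2023) found the sampling thresholds for independent data. Dette, Kokot and Aue (2020), Zhou and Dette (2023), Cai and Hu (2024) and Bastian and Kutta (2026) developed sup-norm inference for dependent curves. These results concern short memory, where the variance of $\overline m$ has order $1/n$ and can be read off from short blocks.

Less is known under long memory. Characiejus and Račkauskas (2014) and Li, Robinson and Shang (2020) proved limit theorems in $L^2$, which do not yield corridors. Zhai, Kolar and Wu (2026) treated simultaneous inference for covariance and precision matrices. For a scalar mean, Robinson (2005) estimated the variance through a single memory parameter, while McElroy and Politis (2013) and Bai, Taqqu and Zhang (2016) subsampled a statistic that has a limit law. Images need have neither feature. Several memory parameters can compete at one location, the balance between them changes with the location and with $n$, and the standardized maximal error can diverge.

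We extend the oracle theory of Hu and Li (2024) to moving averages with power-law memory of this kind, under the smoothness, moment and design conditions of Section 3.1. The decisive quantity is the *memory spread* $D$, a bound on the difference between memory parameters present at one location. When $D<1/4$, Theorem 3 gives a data-driven SCC whose center and width both match the oracle corridor, at a polynomial rate and uniformly over the model class. The restriction is local, so the memory may still range over any compact subset of $[0,1/2)$ across the domain. The moving average of Hu and Li is the case in which all memory parameters are zero. Theorem 4 shows that for uniform validity the number $1/4$ cannot be increased.

The main new step is Theorem 5, which estimates the covariance of $\overline m$ without identifying any individual memory parameter. Several ingredients are borrowed. The block contrasts are those of Allan (1966), and combining them across scales is a form of Richardson extrapolation. Choosing weights by a linear program and bounding its value by complex analysis is in the spirit of Moitra and Saks (2013). Using a high-dimensional Gaussian approximation in place of a functional limit theorem follows Chernozhukov, Chetverikov and Kato (2014) and Zhou and Dette (2023).

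The number $1/4$ is known from the equivalence theory of mixed fractional Brownian motions (Cheridito (2001), van Zanten (2007)); see Mies and Podolskij (2023) for estimation in finite parametric mixtures. Our lower bound is a discrete-time use of that phenomenon, and is related to the impossibility results of Pötscher (2002). To our knowledge, the matching positive result for unrestricted mixtures, and the resulting corridors, are new.

Section 2 introduces the model and the estimator. Section 3 contains the assumptions and main theorems, and Section 4 constructs the corridor. Section 5 lists limitations. All proofs are in the Supplementary Material at the end.

## 2. Model and Estimation Method

### 2.1 Functional moving average model

Let $\Omega\subset\mathbb R^2$ be a compact polygonal domain with Lipschitz boundary, possibly with holes. We assume
$$\xi_t(x)=\sum_{k=1}^\infty\phi_k(x)\sum_{j=0}^\infty a_{jk}(x)\zeta_{t-j,k}. \tag{2.1}$$
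The sequences $(\zeta_{tk})_{k\ge1}$ are iid over $t\in\mathbb Z$, with uncorrelated entries of mean zero and variance one. The loadings $\phi_k$ need not be orthogonal, and the coefficients may depend on $x$. Source $k$ is *active* at $x$ if $\phi_k(x)\neq0$.

Put $A_{jk}=\sum_{i=0}^ja_{ik}$, with $A_{jk}=0$ for $j<0$. Memory parameter $d_k(x)$ means that $A_{jk}(x)$ behaves like a multiple of $j^{d_k(x)}$. The basic example is fractional integration of order $d_k(x)$ (Hosking (1981)).

The standardized maximal error in this model need not be bounded in probability. Let source 1 be white noise with $\phi_1\equiv1$. Let $\phi_2,\phi_3,\dots$ be smooth bumps with disjoint supports and summable norms, carrying independent Gaussian sources with a common memory parameter $D>0$. At the centers of any fixed number of bumps, the standardized errors of $\overline m$ become independent standard normal variables as $n\to\infty$. Their supremum over $\Omega$ therefore diverges.

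### 2.2 Bivariate spline estimator

Let $\triangle$ be a triangulation of $\Omega$ with longest edge $h$, and let $S_p^r(\triangle)$ be the space of $C^r$ splines of degree $p$. We keep the estimator of Hu and Li (2024):
$$\widehat\eta_t=\mathop{\arg\min}_{g\in S_p^r(\triangle)}\sum_{i=1}^N\{Y_{ti}-g(x_i)\}^2,\qquad \widehat m=n^{-1}\sum_{t=1}^n\widehat\eta_t. \tag{2.2}$$

## 3. Main Results

### 3.1 Technical assumptions

Write $\|f\|_\nu$ for the least Hölder norm of order $\nu$ of an extension of $f$ to $\mathbb R^2$. For integer $\nu$, this requires Lipschitz derivatives of order $\nu-1$. Fix constants $K\ge1$, $\nu>0$, $\beta\in(0,1/4]$, $0\le d_*\le d^*<1/2$ and $D\in[0,1/2)$. The conditions below hold for all $x\in\Omega$, $j\ge0$ and $k\ge1$.

**(A1)** $\|m\|_\nu\le K$, $\|\phi_k\|_\infty\le\lambda_k$ and $\|\phi_ka_{jk}\|_\nu\le\lambda_k(j+1)^{d^*-1}$, where $\sum_k\lambda_k\le K$.

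**(A2)** There are $d_k(x)\in[d_*,d^*]$ and $g_k(x)\in\mathbb R$ such that
$$|a_{jk}(x)|\le K(j+1)^{d_k(x)-1},\qquad |A_{jk}(x)-g_k(x)(j+1)^{d_k(x)}|\le K(j+1)^{d_k(x)-\beta}.$$

**(A3)** $\sum_k\phi_k^2(x)\ge K^{-1}$, and for all $\ell\ge1$,
$$\sum_kg_k^2(x)\phi_k^2(x)\ell^{2d_k(x)}\ge K^{-1}\sum_k\phi_k^2(x)\ell^{2d_k(x)}.$$

**(A4)** $|d_k(x)-d_l(x)|\le D$ whenever $k$ and $l$ are both active at $x$.

**(A5)** $\mathbb E|\zeta_{tk}|^{q}\le K$ for a fixed $q>2/(1-2D)$. The errors $\varepsilon_{ti}$ are independent and centered, $\mathbb E|\varepsilon_{ti}|^{q'}\le K$ for a fixed $q'\ge2$, and $|\sigma|\le K$.

**(A6)** The pixels are $K^{-1}N^{-1/2}$-separated, and every point of $\Omega$ is within $KN^{-1/2}$ of a pixel. Every triangle contains a disc of radius $h/K$. Moreover, $p\ge3r+2$, $p+1\ge\nu$, $Nh^2\to\infty$, and
$$h^\nu+\Big(\frac{\log N}{nNh^2}\Big)^{1/2}+\frac{(nN)^{1/q'}\log N}{nNh^2}\le Kn^{d_*-1/2-\beta}.$$

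Assumption (A2) describes power-law memory with a polynomial remainder. The second part of (A3) is automatic if $|g_k|$ is bounded below. Assumption (A4) imposes no separation between memory parameters and no bound on their number. For $D<1/4$, the value $q=4$ is always admissible in (A5).

Let $\mathcal P(D)$ be the class of laws satisfying (A1)–(A5) with the given constants. Throughout, $c$ and $C$ denote positive constants that depend only on those constants, $\Omega$, the design, the level $\alpha\in(0,1)$, and the numbers $u_0,u_1$ of Section 4.2. All bounds are thus uniform over $\mathcal P(D)$.

**Remark 1.** In the moving average of Hu and Li (2024), $a_{jk}$ is free of $x$ and has order $j^{\rho_a}$, $\rho_a<-1$. Their smoothness conditions and moment bounds on the innovations give (A1)–(A5) with $\nu=p+1$, $d_k\equiv0$, $D=0$ and $g_k=\sum_ja_{jk}$. This needs their long-run variance $\sum_kg_k^2\phi_k^2$ to be bounded away from zero, as their standardization also does. Any $q>2$ suffices here, whereas they assume more than four moments.

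**Remark 2.** Fractional integration satisfies (A1)–(A3) with $g_k=1/\Gamma(1+d_k)$, provided that $\sum_k\|\phi_k\|_\nu<\infty$, $\inf_x\sum_k\phi_k^2(x)>0$, $\sup_k\|d_k\|_\nu<\infty$ and $d_*\le d_k\le d^*-\epsilon$ for some $\epsilon>0$.

### 3.2 Asymptotic properties of $\overline m$ and $\widehat m$

Define
$$G_n(x,x')=\operatorname{Cov}\{\overline m(x),\overline m(x')\},\qquad s_n(x)=G_n(x,x)^{1/2}.$$
Let $W_n$ be the centered Gaussian field with covariance $G_n(x,x')/\{s_n(x)s_n(x')\}$. Let $Q_{n,1-\alpha}$ be the $(1-\alpha)$-quantile of $\|W_n\|_\infty$. The *oracle corridor* is
$$\overline m(x)\pm Q_{n,1-\alpha}s_n(x),\qquad x\in\Omega. \tag{3.1}$$
The first two theorems are preparatory, and hold for every $D<1/2$.

**Theorem 1.** *Under (A1)–(A5), for large $n$,*
$$\sup_{y\ge0}\Big|\mathbb P\{\|(\overline m-m)/s_n\|_\infty\le y\}-\mathbb P\{\|W_n\|_\infty\le y\}\Big|\le Cn^{-c}.$$

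**Theorem 2.** *Under (A1)–(A6), for large $n$, $\ \mathbb E\|(\widehat m-\overline m)/s_n\|_\infty\le Cn^{-c}$.*

**Corollary 1.** *Under (A1)–(A6), the corridor $\widehat m\pm Q_{n,1-\alpha}s_n$ covers $m$ on $\Omega$ with probability $1-\alpha+O(n^{-c})$.*

### 3.3 Data-driven corridors and the threshold 1/4

Corollary 1 cannot be used directly, since even the order of $s_n(x)$ is unknown. Section 4 constructs estimators $\widehat s$ and $\widehat Q_{1-\alpha}$ from $J$ dyadic block lengths. Our main theorem shows that they recover (3.1).

**Theorem 3.** *Assume (A1)–(A6) with $D<1/4$. There is $\kappa>0$, depending only on the constants in the assumptions, such that the following holds for large $n$ and $(\log n)^{1/2}\le J\le\kappa\log n$. For every law in $\mathcal P(D)$,*
$$\Big|\mathbb P\big\{|\widehat m(x)-m(x)|\le\widehat Q_{1-\alpha}\widehat s(x)\text{ for all }x\in\Omega\big\}-(1-\alpha)\Big|\le Ce^{-cJ},$$
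*and, with probability at least $1-Ce^{-cJ}$,*
$$\sup_{x\in\Omega}\frac{|\widehat m(x)-\overline m(x)|+|\widehat Q_{1-\alpha}\widehat s(x)-Q_{n,1-\alpha}s_n(x)|}{s_n(x)}\le Ce^{-cJ}. \tag{3.2}$$

Taking $J=\lfloor\kappa\log n\rfloor$ gives polynomial rates. Taking $J=\lfloor\log n/\log\log n\rfloor$ gives uniform validity without knowledge of $\kappa$.

Above $1/4$, no method has these properties, even if it may exceed the oracle width by an arbitrary constant factor.

**Theorem 4.** *Let $d_*=0$ and $1/4<D\le d^*$, and let $K$ be sufficiently large. Fix $x_0\in\Omega$ and $M<\infty$. Let $I_n$ be any interval computed from the data, such that*
$$\mathbb P\{\operatorname{length}(I_n)>Ms_n(x_0)\}\to0$$
*uniformly over the laws in $\mathcal P(D)$ with independent images. Then*
$$\inf_{\mathcal P(D)}\mathbb P\{m(x_0)\in I_n\}\to0.$$

The conclusion applies in particular to the section of any corridor at $x_0$.

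## 4. Implementation

### 4.1 Triangulation selection

Suppose $q'>2+2/\nu$ and $N\ge n^{(1-2d_*)/\nu+\epsilon}$ for some $\epsilon>0$. Substitution shows that the rate conditions in (A6) hold with $h\asymp n^{-(1/2-d_*+\epsilon')/\nu}$, for small enough $\epsilon'>0$ and $\beta$. One may always take $d_*=0$.

For quintic splines and $\nu=6$, it is thus enough that $N\ge n^{1/6+\epsilon}$, while Hu and Li (2024) require $n=O(N^\theta)$ with $\theta<1$. The exponent $1/\nu$ is the one known for independent data (Cai and Yuan (2011), Berger, Hermann and Holzmann (2023)).

### 4.2 Covariance estimation

Put $\ell_j=2^{J-j}\lfloor n2^{-J}\rfloor$ for $0\le j\le J$. For $j<J$, split the first $\ell_0$ fitted images into $2^j$ consecutive blocks of length $\ell_j$. Let $\widehat H_{ji}$ be half the difference between the averages of the second and first halves of block $i$. Define
$$\widehat\Gamma_j(x,x')=2^{-j}\sum_{i=1}^{2^j}\widehat H_{ji}(x)\widehat H_{ji}(x').$$

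We first explain the construction informally. With $z_k=2^{1-d_k(x)-d_k(x')}$, there are unknown numbers $\pi_k$ such that
$$G_n(x,x')\approx\sum_k\pi_k,\qquad \mathbb E\widehat\Gamma_j(x,x')\approx\sum_k\pi_k(z_k-1)z_k^j.$$
Hence $\sum_jw_j\widehat\Gamma_j$ has small bias if the polynomial $\sum_jw_jz^j$ is close to $1/(z-1)$ on an interval containing the $z_k$.

The relative noise at level $j$ is about $2^{-j/2}$. The combined noise is therefore small if the polynomial is small on a complex disc whose radius is $2^{-1/2}$ times the right endpoint of that interval. The endpoints have ratio $2^{2D}$, so the disc and the interval are disjoint exactly when $D<1/4$.

The position of the interval is estimated as follows. With $J_0=\lceil J^{1/2}\rceil$, let
$$\widehat z(x)=\{\widehat\Gamma_{J-1}(x,x)/\widehat\Gamma_{J_0}(x,x)\}^{1/(J-1-J_0)},$$
truncated to $[1,2]$, and let $\widehat z(x,x')=\{\widehat z(x)\widehat z(x')\}^{1/2}$.

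Fix numbers $u_0,u_1$ with $2^{-1/2}<u_0<u_1<2^{-2D}$. For $y\in[1,2]$, put $I(y)=[\max(u_1y,2^{1-2d^*}),\,2]$ and
$$\mathcal E_y(w)=\max_{z\in I(y)}\Big|1-(z-1)\sum_{j=0}^{J-1}w_jz^j\Big|+\sum_{j=0}^{J-1}|w_j|(u_0y)^j.$$
Let $w(y)\in\mathbb R^J$ be the minimizer of this convex function that has least Euclidean norm. The covariance estimator is
$$\widehat G(x,x')=\sum_{j=0}^{J-1}w_j\{\widehat z(x,x')\}\,\widehat\Gamma_j(x,x'). \tag{4.1}$$

**Theorem 5.** *Under the conditions of Theorem 3, with probability at least $1-Cn^{-c}$,*
$$\sup_{x,x'\in\Omega}\frac{|\widehat G(x,x')-G_n(x,x')|}{s_n(x)s_n(x')}\le Ce^{-cJ}.$$

### 4.3 Estimating the percentile

Set $\widehat s(x)=\widehat G(x,x)^{1/2}$. Let $\mathcal X\subset\Omega$ be a net of mesh $n^{-4/\min(\nu,1)}$ with polynomially many points. Choose a correlation matrix closest, in the entrywise maximum norm, to
$$\big[\widehat G(x,x')/\{\widehat s(x)\widehat s(x')\}\big]_{x,x'\in\mathcal X}.$$
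Let $\widehat Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of the largest absolute entry of a centered Gaussian vector with this correlation matrix. The proposed SCC is
$$\widehat m(x)\pm\widehat Q_{1-\alpha}\widehat s(x),\qquad x\in\Omega. \tag{4.2}$$
If a denominator or an estimated variance is not positive, the corridor may be defined arbitrarily. The proofs show that this has probability $O(n^{-c})$.

## 5. Concluding Remarks

Within model (2.1) and Assumptions (A1)–(A6), the oracle corridor can be recovered under long memory if the memory parameters that meet at one location differ by at most $D<1/4$. The number of sources and the geometry of their loadings are otherwise unrestricted.

Several questions remain. We do not settle $D=1/4$. Theorem 4 concerns validity uniform over $\mathcal P(D)$, so it does not exclude procedures for a fixed law or for classes with more structure. The nonlinear short-memory extension in Hu and Li (2024) is not covered. Finally, our results are asymptotic: the exponent $c$ given by the proofs is very small, and we make no claim about finite-sample performance.

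## Supplementary Material: Proofs

Throughout, $n$ is large, and
$$F_\ell(x)=\sum_k\phi_k^2(x)\ell^{2d_k(x)-1},\qquad S_u=\sum_{t=1}^u\xi_t.$$
We write $x^\circ$ for a point of $\mathcal X$ nearest to $x$. Taking $j=0$ in (A2) gives $|g_k|\le2K$.

### S.1 Cited inequalities

Below, $X_i$ are independent centered vectors in $\mathbb R^v$, and CCK stands for Chernozhukov, Chetverikov and Kato. In (T1), (T2) and (T4), $v\ge3$. The inequalities extend to $L^2$-convergent series by taking limits.

**(T1)** (CCK (2016), Theorem 3.1.) Let the $X_i$ have finite third moments, and let $Y_i$ be independent centered Gaussian vectors with the same covariances. For $\delta>0$, put $\Psi(y)=|y|_\infty^3\mathbf 1\{|y|_\infty>\delta/\log v\}$. For every Borel set $B$, with $C\delta$-neighborhood $B^{C\delta}$,
$$\mathbb P\Big(\max_l\sum_iX_{il}\in B\Big)\le\mathbb P\Big(\max_l\sum_iY_{il}\in B^{C\delta}\Big)+\frac{C\log^2v}{\delta^3}\Big[\max_l\sum_i\mathbb E|X_{il}|^3+\sum_i\mathbb E\{\Psi(X_i)+\Psi(Y_i)\}\Big].$$

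**(T2)** (CCK (2013), Lemma 3.1.) Suppose two centered Gaussian vectors in $\mathbb R^v$ have covariances differing entrywise by at most $\delta\le1$, and one has unit variances. Then their maxima are within Kolmogorov distance $C\delta^{1/3}\log^{2/3}(v/\delta)$.

**(T3)** (CCK (2014), Corollary 2.1.) If $Z$ is the finite supremum of the absolute value of a separable centered Gaussian process with unit variances, then $\sup_y\mathbb P(|Z-y|\le\delta)\le4\delta(\mathbb EZ+1)$.

**(T4)** (CCK (2015), Lemma 8.)
$$\mathbb E\Big|\sum_iX_i\Big|_\infty\le C\Big(\log v\cdot\max_l\sum_i\mathbb EX_{il}^2\Big)^{1/2}+C\log v\cdot\Big(\mathbb E\max_i|X_i|_\infty^2\Big)^{1/2}.$$

**(T5)** (Klein and Rio (2005).) Let $|X_i|\le B$ in Euclidean norm, and let $V=\sum_iX_i$. Then
$$\mathbb P\big(\big||V|-\mathbb E|V|\big|>y\big)\le2\exp\Big\{-\frac{y^2}{2\|\operatorname{Cov}V\|_{\rm op}+4B\,\mathbb E|V|+3By}\Big\}.$$

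### S.2 Preliminary lemmas

Put $\psi_d(y)=(1-y)_+^d-(-y)_+^d$, where $y_+^0=\mathbf 1\{y>0\}$, and let
$$\rho_i(d,d')=\int\psi_d(y)\psi_{d'}(y-i)\,dy.$$
For $d,d'\in[0,d^*]$ we have $|\rho_i(d,d')|\le C$ and $\rho_0(d,d)\ge1/2$. The sequence $\rho_i(d,d)$ is the autocovariance of fractional Gaussian noise, namely $\rho_0(d,d)/2$ times the second difference of $|i|^{2d+1}$. Hence
$$|\rho_{i+1}(d,d)-2\rho_i(d,d)+\rho_{i-1}(d,d)|\le C(1+|i|)^{-2}. \tag{S.1}$$

**Lemma 1.** *Let $M_i=(S_{(i+1)\ell}-S_{i\ell})/\ell$, and let primes denote evaluation at $x'$ instead of $x$. There is $\beta_1\in(0,1)$ such that, uniformly in $i\ge0$ and $x,x'\in\Omega$,*
$$\operatorname{Cov}\{M_0(x),M_i(x')\}=\sum_k\phi_k\phi_k'g_kg_k'\rho_i(d_k,d_k')\ell^{d_k+d_k'-1}+O\{\ell^{-\beta_1}(F_\ell F_\ell')^{1/2}\}.$$
*Consequently $G_\ell(x,x)\asymp F_\ell(x)$ for large $\ell$, and for every $k$ active at $x$,*
$$s_n(x)\ge c\max\{n^{d_*-1/2},\ n^{d_k(x)-D-1/2}\}. \tag{S.2}$$

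*Proof.* Fix $k$ and $x$, and write $d=d_k(x)$. The coefficient of $\phi_k\zeta_{\lceil y\rceil,k}$ in $S_\ell$ is
$$e(y)=A_{\lfloor\ell-y\rfloor,k}-A_{\lfloor-y\rfloor,k}.$$
We compare it with $e_0(y)=g_k\ell^d\psi_d(y/\ell)$. By (A2), $|A_{\lfloor y\rfloor,k}-g_ky^d|\le C(1+y)^{d-\beta}$ for $y>0$. Also, $|e(y)|+|e_0(y)|\le C\ell|y|^{d-1}$ for $y<-\ell$. Splitting the integral at $-\Lambda\ell$, where $\Lambda\ge1$, gives
$$\int(e-e_0)^2\le C\ell^{1+2d}\big(\Lambda^2\ell^{-2\beta}+\Lambda^{2d^*-1}\big).$$
With $\Lambda=\ell^{\beta/2}$, we obtain $\|e-e_0\|_{L^2}\le C\ell^{1/2+d-\beta_1}$.

Since the innovations are orthonormal, the covariance is a sum over $k$ of inner products of shifted kernels. The Cauchy–Schwarz inequality, first in $y$ and then in $k$, gives the expansion. The remaining claims follow from (A3) and (A4). ∎

**Lemma 2.** *Under (A1)–(A5), $\mathbb E\|\xi_0\|_{\nu'}^2\le C_{\nu'}$ for each $0<\nu'<\nu$. In particular,*
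$$\mathbb E\sup_x|\xi_0(x)-\xi_0(x^\circ)|^2\le Cn^{-4}. \tag{S.3}$$
*If (A6) also holds, then*
$$\max_{u\le n}\mathbb E\Big\|\sum_{t=1}^u(\widehat\eta_t-\eta_t)/s_n\Big\|_\infty\le Cn^{1-c}. \tag{S.4}$$

*Proof.* Extend the functions $\phi_ka_{jk}$ to $\mathbb R^2$, and multiply them by a fixed smooth cutoff equal to one on $\Omega$. Choose $b\ge2$ and $\nu''$ with $\nu'+2/b<\nu''<\nu$. The Bessel potential space $H^{\nu'',b}$ contains these extensions, with norms at most $C\lambda_k(j+1)^{d^*-1}$, and it embeds in $C^{\nu'}$. It is isometric to $L^b$, so it has type 2. Therefore
$$(\mathbb E\|\xi_0\|_{\nu'}^2)^{1/2}\le C\sum_k\lambda_k\Big\{\sum_j(j+1)^{2d^*-2}\Big\}^{1/2}\le C.$$
Taking $\nu'=\min(\nu,1)/2$ gives (S.3).

For (S.4) we use two facts about $S_p^r(\triangle)$ when $p\ge3r+2$. First, it has a basis of uniformly bounded functions $B_l$, with supports of diameter at most $Ch$ and bounded overlap, such that $\int(\sum_l\gamma_lB_l)^2\asymp h^2|\gamma|^2$ (Davydov and Schumaker (2002)). Second, every $f$ is within sup-distance $Ch^{\nu'}\|f\|_{\nu'}$ of the space when $\nu'\le p+1$. The case $\nu'=p+1$ is in Lai and Schumaker (2007, Chapter 10), and the other cases follow by mollifying at scale $h$.

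Consider a polynomial of degree $p$ on a triangle of $\triangle$. By equivalence of norms and Markov's inequality, its modulus is at least a fixed fraction of its maximum on some disc of radius $ch$ inside the triangle. That disc contains at least $cNh^2$ pixels, and the triangle contains at most $CNh^2$. So the Gram matrix $\mathbf M=\{\sum_iB_l(x_i)B_{l'}(x_i)\}$ has eigenvalues of order $Nh^2$.

The matrix $(\mathbf I-\mathbf M/\|\mathbf M\|_{\rm op})^t$ has operator norm at most $(1-c)^t$, and at most $C(1+t)^2$ nonzero entries in each row. Summing the Neumann series bounds the absolute row sums of $\mathbf M^{-1}$ by $C/(Nh^2)$. Thus the least squares operator $\Pi$ satisfies
$$\|\Pi y\|_\infty\le\frac C{Nh^2}\max_l\Big|\sum_iB_l(x_i)y_i\Big|\le C|y|_\infty, \tag{S.5}$$
as in von Golitschek and Schumaker (2002).

It follows that $\mathbb E\|\Pi\eta_t-\eta_t\|_\infty\le Ch^{\nu'}$. The first inequality in (S.5) and (T4) give
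$$\mathbb E\Big\|\Pi\sum_{t\le u}\sigma\varepsilon_t\Big\|_\infty\le\frac C{Nh^2}\big\{(nNh^2\log N)^{1/2}+(nN)^{1/q'}\log N\big\}.$$
Take $\nu'$ close enough to $\nu$ that $h^{\nu'}\le Cn^{d_*-1/2-\beta/2}$. Then (A6) and (S.2) yield (S.4). ∎

**Lemma 3.** *There is $\chi>0$ with the following property, where $\tau=n^{-\chi}$. For $u\le n$ and $x\in\mathcal X$ there are sums*
$$\widetilde S_u(x)=ns_n(x)\sum_{i\le n}\widetilde X_i(u,x),$$
*in which the arrays $\widetilde X_i$ are independent, centered and bounded by $C\tau$. The difference $(S_u-\widetilde S_u)(x)/\{ns_n(x)\}$ has $L^2$ norm at most $C\tau$. With probability at least $1-C\tau$, it is bounded by $C\tau$ for all $u$ and $x$.*

*Proof.* Let
$$X_i(u,x)=\{ns_n(x)\}^{-1}\sum_k\phi_k(x)\{A_{u-i,k}(x)-A_{-i,k}(x)\}\zeta_{ik},$$
so that $\sum_iX_i=S_u/(ns_n)$. By (A2),
$$|A_{u-i,k}-A_{-i,k}|\le Cn^{d_k}(1+|i|/n)^{d^*-1}.$$
Together with (S.2), this gives $|X_i|\le C\omega_i\Xi_i$, where
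$$\omega_i=n^{D-1/2}(1+|i|/n)^{d^*-1},\qquad \Xi_i=\sum_k\lambda_k|\zeta_{ik}|.$$
Here $\mathbb E\Xi_i^q\le C$. Define $\chi>0$ by $2q\chi=q(1/2-D)-1$. Then $\sum_i\omega_i^q\le C\tau^{2q}$, and so
$$\sum_i\mathbb E(\omega_i\Xi_i)^a\mathbf 1\{\omega_i\Xi_i>\tau\}\le C\tau^{q+a}\le C\tau^2,\qquad a=0,1,2.$$
Let $\widetilde X_i$ be $X_i\mathbf 1\{\omega_i\Xi_i\le\tau\}$ minus its mean. The cases $a=0,1,2$ bound, respectively, the probability of any truncation, the total centering, and the variance of the removed part. ∎

### S.3 Proofs of Theorems 1 and 2 and Corollary 1

By (S.3), $|s_n(x)-s_n(x^\circ)|\le Cn^{-2}$. Also, $s_n\ge cn^{-1/2}$ and $\mathbb E\|\xi_0\|_\infty^2\le C$. Hence replacing $\Omega$ by $\mathcal X$ changes $\|(\overline m-m)/s_n\|_\infty$ by at most $C/n$ in $L^2$. The same holds for $W_n$, which is the standardized mean in (2.1) with iid Gaussian innovations. It follows that $\mathbb E\|W_n\|_\infty\le C(\log n)^{1/2}$. By Markov's inequality and (T3),
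$$Q_{n,1-\alpha}\le C(\log n)^{1/2},\qquad \sup_y\mathbb P\big(\big|\|W_n\|_\infty-y\big|\le\delta\big)\le C\delta(\log n)^{1/2}. \tag{S.6}$$

Apply (T1) to the vectors $\{\pm\widetilde X_i(n,x)\}_{x\in\mathcal X}$, with $\delta=\tau^{1/4}$ and $B$ a half-line of either orientation. The third-moment term is at most $C\tau$, and $\Psi(\widetilde X_i)=0$. The entries of $Y_i$ have standard deviations at most $C\omega_i$, so
$$\sum_i\mathbb E\Psi(Y_i)\le\tau^{-q}\sum_i\mathbb E|Y_i|_\infty^{q+3}\le C\tau^q(\log n)^{(q+3)/2}\le C\tau.$$
The error in (T1) is therefore at most $C\tau^{1/4}\log^2n$.

By Lemma 3, the covariance of $\sum_iY_i$ is entrywise within $C\tau$ of that of $\{\pm W_n(x)\}_{x\in\mathcal X}$, so (T2) applies. Truncation, discretization and the neighborhood in (T1) shift the maxima by polynomially small amounts, outside events of polynomially small probability. These shifts are absorbed by (S.6). This proves Theorem 1.

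Theorem 2 is (S.4) with $u=n$. Corollary 1 follows from the two theorems, Markov's inequality and (S.6). ∎

### S.4 Proof of Theorem 5

Write $f_j(x)=F_{\ell_j}(x)$ and $z_k(x)=2^{1-2d_k(x)}$. Then
$$f_j(x)=\sum_k\phi_k^2(x)\ell_0^{2d_k(x)-1}z_k(x)^j,\qquad f_j\le f_{j+1}\le2f_j,\qquad f_0\asymp s_n^2.$$
For a pair $x,x'$, use primes as in Lemma 1 and put
$$z_k=\{z_k(x)z_k(x')\}^{1/2},\qquad \pi_k=\phi_k\phi_k'g_kg_k'\rho_0(d_k,d_k')\ell_0^{d_k+d_k'-1}.$$
By the Cauchy–Schwarz inequality, $\sum_k|\pi_k|\le C(f_0f_0')^{1/2}$.

**Lemma 4.** *If $\kappa$ is small enough, then with probability at least $1-Cn^{-c}$, for all $j<J$ and $x,x'\in\Omega$,*
$$\Big|\widehat\Gamma_j(x,x')-\sum_k\pi_k(z_k-1)z_k^j\Big|\le C2^{-j/2}(\log n)(f_jf_j')^{1/2}.$$

*Proof.* Define $H_{ji}$ and $\widetilde H_{ji}$ in the same way as $\widehat H_{ji}$, from the partial sums $S_u$ and $\widetilde S_u$. Each contrast is a second difference of partial sums at multiples of $\ell_J$, divided by $\ell_j\ge n2^{-J}$. The mean $m$ cancels.

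*Step 1: reduction to bounded summands.* By Lemmas 2 and 3, there is $c_0\in(0,\chi]$, not depending on $J$, with the following two properties. Outside an event of probability $C2^Jn^{-c_0}$,
$$|\widehat H_{ji}(x)-\widetilde H_{ji}(x^\circ)|\le C2^Jn^{-c_0}s_n(x)\quad\text{for all }j,i,x.$$
The same bound holds for the $L^2$ norm of $H_{ji}(x)-\widetilde H_{ji}(x^\circ)$.

Choose $\kappa$ so that $2^{4J}\le n^{\min(c_0,\beta_1)}$. Then both bounds are at most $C2^{-3J}s_n(x)$, and $\ell_J^{-\beta_1}\le C2^{-3J}$. Lemma 1 and (S.3) also give $f_j(x)\asymp f_j(x^\circ)$.

*Step 2: moments.* Let $M_0,M_1$ be the averages of the two halves of a block. The identity
$$(M_1-M_0)(M_1'-M_0')+(M_1+M_0)(M_1'+M_0')=2(M_0M_0'+M_1M_1')$$
and Lemma 1 show that
$$\mathbb EH_{ji}(x)H_{ji}(x')=(G_{\ell_{j+1}}-G_{\ell_j})(x,x')=\sum_k\pi_k(z_k-1)z_k^j+O\{2^{-3J}(f_jf_j')^{1/2}\}. \tag{S.7}$$
Lemma 1 and (S.1) also give
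$$|\operatorname{Cov}\{H_{ji}(x),H_{jl}(x)\}|\le Cf_j(x)\{(1+|i-l|)^{-2}+2^{-3J}\}.$$
Thus the vector $H_j(x)=\{H_{ji}(x)\}_{i\le2^j}$ has a covariance matrix of operator norm at most $Cf_j(x)$. By Step 1, so does $\widetilde H_j(x)$ for $x\in\mathcal X$.

*Step 3: concentration.* For $x,x'\in\mathcal X$, let
$$V=\widetilde H_j(x)/f_j(x)^{1/2}\pm\widetilde H_j(x')/f_j(x')^{1/2}.$$
This is a sum of independent centered vectors, each of norm at most
$$B=C2^{3J/2}\tau\le C2^{-J/2}n^{-c_0/2}.$$
Moreover, $\|\operatorname{Cov}V\|_{\rm op}\le C$ and $\mathbb E|V|\le C2^{j/2}$. Hence (T5) gives $\operatorname{Var}|V|\le C$. With a union bound, it also gives $\big||V|-\mathbb E|V|\big|\le C(\log n)^{1/2}$ for all $j$, $x$, $x'$ and both signs, with probability at least $1-n^{-1}$. On this event,
$$\big||V|^2-\mathbb E|V|^2\big|\le C2^{j/2}\log n.$$

By polarization, $2^{-j}\langle\widetilde H_j(x),\widetilde H_j(x')\rangle$ is within $C2^{-j/2}(\log n)(f_jf_j')^{1/2}$ of its mean. Now take arbitrary $x,x'\in\Omega$. By Step 1 and the Cauchy–Schwarz inequality, replacing $\widetilde H_j$ at $x^\circ,x'^\circ$ by $\widehat H_j$ at $x,x'$ changes this form by at most $C2^{-3J}(\log n)^{1/2}(f_jf_j')^{1/2}$. Replacing it by $H_j$ changes the mean of the form by no more than that. Together with (S.7), this proves the lemma. ∎

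**Lemma 5.** *Uniformly in $y\in[1,2]$, $\ \min_w\mathcal E_y(w)\le Ce^{-cJ}$.*

*Proof.* The disc $\{|u|\le u_0\}$ and the segment $[u_1,2]$ are disjoint, and their union has connected complement in $\mathbb C$. By Runge's theorem, there is a polynomial $P_0$ with $|P_0|\le1/25$ on the disc and $|1-P_0|\le1/25$ on the segment. Averaging $P_0(u)$ with $\overline{P_0(\bar u)}$ makes its coefficients real. Let $a$ be its degree, put $L=\lfloor J/(2a+1)\rfloor$, and form the usual majority polynomial
$$P=\sum_{i=L}^{2L-1}\binom{2L-1}{i}P_0^i(1-P_0)^{2L-1-i}.$$
On the disc, $|P|\le(4\cdot\frac1{25}\cdot\frac{26}{25})^L\le5^{-L}$. By symmetry, $|1-P|\le5^{-L}$ on the segment.

Let $w$ be the coefficient vector of
$$R(z)=P(z/y)\sum_{i=0}^{L-1}(2-z)^i,$$
which has degree less than $J$. We have $(z-1)R(z)=P(z/y)\{1-(2-z)^L\}$. If $z\in I(y)$, then $z/y\in[u_1,2]$, and so
$$|1-(z-1)R(z)|\le5^{-L}+2(2-2^{1-2d^*})^L.$$
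Here $2-2^{1-2d^*}<1$, since $d^*<1/2$.

On the circle $|z|=u_0y$, we have $|R|\le(4/5)^L$. Cauchy's estimate then gives $\sum_j|w_j|(u_0y)^j\le J(4/5)^L$. ∎

*Proof of Theorem 5.* We work on the event of Lemma 4. The argument is deterministic there, so it does not matter that the weights depend on the data.

Put $z^*(x)=\{f_J(x)/f_0(x)\}^{1/J}$. Hölder's inequality gives
$$f_j(x)\le f_0(x)z^*(x)^j,\qquad 0\le j\le J. \tag{S.8}$$
The number $z^*(x)$ is a weighted power mean of the $z_k(x)$ over the active sources. By (A4),
$$z_k(x)\ge2^{-2D}z^*(x)\quad\text{for every }k\text{ active at }x. \tag{S.9}$$

Since $J\ge(\log n)^{1/2}$, we have $2^{-J_0/2}\log n\to0$. Lemma 4, (A3) and $z_k(x)-1\ge c$ then imply $\widehat\Gamma_j(x,x)\asymp f_j(x)$ for $J_0\le j<J$. As $1\le f_{j+1}/f_j\le2$, it follows that
$$\sup_x|\log\widehat z(x)-\log z^*(x)|\le CJ^{-1/2}.$$

Fix $x,x'$ and put $y=\widehat z(x,x')$. Because $u_0>2^{-1/2}$, inequality (S.8) gives
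$$2^{-j/2}(f_jf_j')^{1/2}\le(f_0f_0')^{1/2}(u_0y)^j.$$
If $\pi_k\ne0$, then $k$ is active at both points. Because $u_1<2^{-2D}$, inequality (S.9) then gives $z_k\in I(y)$.

Multiply the bound of Lemma 4 by $|w_j(y)|$ and sum over $j$. The last two observations yield
$$\Big|\widehat G(x,x')-\sum_k\pi_k\Big|\le C(\log n)(f_0f_0')^{1/2}\,\mathcal E_y\{w(y)\}.$$
By Lemma 5, this is at most $Ce^{-cJ}s_n(x)s_n(x')$. Powers of $\log n$ are absorbed because $J\ge(\log n)^{1/2}$.

Finally, $0\le n-\ell_0<2^J$, so Lemma 1 gives
$$\Big|G_n(x,x')-\sum_k\pi_k\Big|\le C(n^{-\beta_1}+2^J/n)s_n(x)s_n(x').$$
This completes the proof. ∎

### S.5 Proof of Theorem 3

On the event of Theorem 5, $\|\widehat s/s_n-1\|_\infty\le Ce^{-cJ}$. The normalized matrix in Section 4.3 is then entrywise within $Ce^{-cJ}$ of the correlation matrix of $W_n$ on $\mathcal X$. Passing to a closest correlation matrix at most doubles this error. By (T2) and the discretization bound in Section S.3, the law defining $\widehat Q_{1-\alpha}$ is within Kolmogorov distance $\delta=Ce^{-cJ}$ of the law of $\|W_n\|_\infty$. Therefore
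$$Q_{n,1-\alpha-\delta}\le\widehat Q_{1-\alpha}\le Q_{n,1-\alpha+\delta}.$$

Since $W_n$ has unit variances, $\|W_n\|_\infty$ is a 1-Lipschitz function of independent standard normal variables. The Gaussian isoperimetric inequality (Borell (1975)) gives $|Q_{n,a}-Q_{n,b}|\le|\Phi^{-1}(a)-\Phi^{-1}(b)|$, where $\Phi$ is the standard normal distribution function. Thus $|\widehat Q_{1-\alpha}-Q_{n,1-\alpha}|\le C\delta$.

Combining this with (S.6), Theorem 2 and Markov's inequality proves (3.2). When (3.2) holds, the coverage event lies between the two events
$$\big\{\|(\overline m-m)/s_n\|_\infty\le Q_{n,1-\alpha}\mp Ce^{-cJ}\big\}.$$
By Theorem 1 and (S.6), both have probability $1-\alpha+O(e^{-cJ})$. ∎

### S.6 Proof of Theorem 4

For $\mu\in[0,1]$ and $\theta\ge0$, let $\mathbb P_{\mu,\theta}$ be the law under which
$$\eta_t(x)=\mu+\zeta_{t1}+\theta n^{-D}U_t\quad\text{for all }x.$$
Here $U_t$ is the fractional integral of order $D$ of $\zeta_{t2}$, and all innovations are iid standard normal. The measurement errors have a fixed law and are independent of the images, so they cannot increase the divergences below. For fixed $\theta$ and large $n$, these laws belong to $\mathcal P(D)$. For $\theta=0$, the images are independent and $s_n=n^{-1/2}$.

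The vector $(\eta_1,\dots,\eta_n)$ has covariance $\boldsymbol\Sigma=\mathbf I+\theta^2n^{-2D}\mathbf T$, where $|\mathbf T_{st}|\le C(1+|s-t|)^{2D-1}$ (Hosking (1981)). Since $D>1/4$, we have $\|\mathbf T\|_F^2\le Cn^{4D}$. The inequality $y-\log(1+y)\le y^2/2$ for $y\ge0$ then gives
$$\operatorname{KL}(\mathbb P_{\mu,\theta}\,\|\,\mathbb P_{\mu,0})\le\tfrac14\theta^4n^{-4D}\|\mathbf T\|_F^2\le C\theta^4.$$
For any event $E$, it follows that
$$\mathbb P_{\mu,\theta}(E)\le\frac{C\theta^4+\log2}{\log\{1/\mathbb P_{\mu,0}(E)\}}.$$
Hence, for each fixed $\theta$, the hypothesis of the theorem implies
$$\sup_\mu\mathbb P_{\mu,\theta}\{\operatorname{length}(I_n)>Mn^{-1/2}\}\to0. \tag{S.10}$$

The matrix $\boldsymbol\Sigma$ is Toeplitz, with symbol
$$f(\lambda)=1+\theta^2n^{-2D}|1-e^{\mathrm i\lambda}|^{-2D}\ge\theta^2|n\lambda|^{-2D}.$$
Parseval's identity and the Cauchy–Schwarz inequality give
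$$\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1=\sup_{v\ne0}\frac{(v^\top\mathbf 1)^2}{v^\top\boldsymbol\Sigma v}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_{t=1}^ne^{\mathrm it\lambda}|^2}{f(\lambda)}\,d\lambda\le\frac{Cn}{\theta^2}\int_0^\infty\min(1,y^{-2})y^{2D}\,dy.$$
The last integral is finite because $D<1/2$.

Fix an integer $L$, and put $\mu_i=2iMn^{-1/2}$ for $1\le i\le L$. By the last display, $\mathbb P_{\mu_i,\theta}$ is within total variation distance $CLM/\theta$ of $\mathbb P_{0,\theta}$. The $L$ events
$$\{\mu_i\in I_n,\ \operatorname{length}(I_n)\le Mn^{-1/2}\}$$
are disjoint, so one of them has $\mathbb P_{0,\theta}$-probability at most $1/L$. Together with (S.10), this gives
$$\limsup_{n\to\infty}\ \inf_{\mathcal P(D)}\mathbb P\{m(x_0)\in I_n\}\le1/L+CLM/\theta.$$
Let $\theta\to\infty$ and then $L\to\infty$. ∎
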